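\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}[1][]{\noindent\textbf{Proof}#1. }{\hfill$\Box$\par\medskip}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{Singleton Arc Consistency, Majority, and the Helly Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Chen, Dalmau and Gru\ss ien proved that singleton arc consistency solves
the constraint satisfaction problem of a finite structure that has a
majority polymorphism. They proved the same for a conservative
2-semilattice polymorphism whose strongly connected subalgebras are
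simple. We give short, self-contained proofs of both theorems. In the
majority case, a Helly property lets us assign the variables greedily,
in any order, starting from any value that the algorithm has kept. We
reduce the second theorem to the same argument by writing down a
majority operation explicitly.
\end{quote}
\end{abstract}

\section{Introduction}

\subsection{Background}

An instance of the constraint satisfaction problem (CSP) asks for a
homomorphism from a relational structure $\rela$, whose elements are the
variables, to a relational structure $\relb$, whose elements are the
values. Fixing the \emph{constraint language} $\relb$ gives the problem
$\csp(\relb)$. For any efficient inference method, one would like to know
for which languages it detects every unsatisfiable instance, and why.

\emph{Singleton arc consistency} (SAC), due to Debruyne and
Bessi\`ere~\cite{DB}, is one such method. It tries out one value for one
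variable, and discards the value if arc consistency then finds a
contradiction. The main tractability theorem of Chen, Dalmau and
Gru\ss ien~\cite{CDG} says that SAC solves every finite-universe language
with a majority polymorphism. A companion theorem in the same article
covers conservative 2-semilattices whose strongly connected subalgebras
are simple.

Kozik~\cite{Kozik} later showed, using absorption theory, that SAC solves
all languages of bounded width. Other treatments, in terms of the weaker
condition of cycle consistency, are given by Zhuk~\cite{ZhukStrong} and in
the notes of Brady~\cite{Brady}, which also discuss majority operations
and 2-semilattices separately. These proofs share the plan of~\cite{CDG}:
find smaller domains for the variables, show that the smaller instance is
still consistent, and repeat. More recently, Zhuk has analyzed singleton
algorithms through palette polymorphisms~\cite{ZhukSingleton}, and by an
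algebraic construction of such polymorphisms has shown that a stronger
singleton algorithm solves all finite-universe languages with a weak
near-unanimity polymorphism~\cite{ZhukUniversal}.

\subsection{Contributions}

We reprove both tractability theorems of~\cite{CDG} under their original
hypotheses. The proofs use no outside results.

For majority operations (Section~\ref{ss:majority}) we never shrink the
domains. We assign the variables one at a time, keeping the chosen values
compatible along all walks in the instance. Each walk from an assigned
variable to the next variable permits a set of values there. Any two of
these sets meet, because the two walks join into a walk between assigned
variables. By a Helly property, all of the sets meet, and we can continue.
This observation replaces the minimal strategy of~\cite{CDG}, the digraph
of variable--subset pairs and the choice of a maximal component in it, and
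the two verifications that consistency survives the resulting reduction.
It also shows that, for these languages, every value kept by SAC occurs in
a solution.

For the 2-semilattices above (Section~\ref{ss:twosem}) we observe that the
hypothesis allows only points and directed triangles as strongly connected
subalgebras. After passing to such domains, three formulas produce a
majority operation, and the first argument applies. The proof
in~\cite{CDG} relies instead on Bulatov's structure theory for subdirect
products of 2-semilattices~\cite{Bulatov}.

Several ingredients come from earlier work. Studying majority languages
through the pairs of values supported by paths goes back to Dalmau and
Krokhin~\cite{DK}; for patterns and absorption, see Barto and
Kozik~\cite{BK}. The easy Lemmas~\ref{le:closure}, \ref{le:cycle}
and~\ref{le:propagate} have counterparts in~\cite{CDG}.
Lemma~\ref{le:helly} is the classical argument of Baker and
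Pixley~\cite{BP}, which also underlies the variable-by-variable
construction of solutions under the stronger assumption of strong
3-consistency~\cite{FV,JCC}. The closest uses of a Helly property that we
know of are by Brady~\cite[Section~3.15]{Brady}, who applies it to stable
subalgebras in order to restrict domains, and by Yoshida~\cite{Yoshida},
who builds on Brady's work. Passing to maximal strongly connected
components is Bulatov's idea~\cite{Bulatov} and was adapted to SAC
in~\cite{CDG}; the conclusion of Lemma~\ref{le:formula} can also be
deduced from Bulatov's structure theory. What we contribute is the direct
induction in Proposition~\ref{pr:greedy} and the elementary reduction to
it in Section~\ref{ss:twosem}.

\section{Preliminaries}

\paragraph{Structures and homomorphisms.}
All structures are relational, with finite nonempty universes and
relations of positive arity. An \emph{instance} is a pair $(\rela,\relb)$
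of structures over one signature, with universes $A$ and $B$. A
\emph{constraint} is a pair $c=(R,(a_1,\ldots,a_k))$ with
$(a_1,\ldots,a_k)\in R^{\rela}$; the variables $a_i$ need not be distinct.
Whenever a constraint $c$ is under discussion, $R$ and $a_1,\ldots,a_k$
denote its components. A \emph{solution} is a homomorphism
$f\colon\rela\to\relb$, that is, a map $A\to B$ with
$(f(a_1),\ldots,f(a_k))\in R^{\relb}$ for every constraint. We write $t_i$
for the $i$th entry of a tuple $t$, and $\pi_i$ for projection to the
$i$th coordinate.

\paragraph{Set systems.}
A \emph{set system} $h$ assigns a nonempty set $h(a)\subseteq B$ to each
$a\in A$. We write $h\subseteq h'$ if $h(a)\subseteq h'(a)$ for all $a$.
For a constraint $c$, put
\[
c[h]=R^{\relb}\cap\big(h(a_1)\times\cdots\times h(a_k)\big).
\]
The system $h$ is \emph{arc consistent} if $\pi_i\,c[h]=h(a_i)$ for all
$c$ and $i$. These systems are the homomorphisms $\rela\to\wp(\relb)$
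of~\cite{CDG}.

\paragraph{Polymorphisms.}
A \emph{polymorphism} of $\relb$ is an operation $\phi\colon B^n\to B$
that, applied coordinatewise, preserves every relation of $\relb$. Given
set systems $h_1,\ldots,h_n$, we write $\phi(h_1,\ldots,h_n)$ for the set
system
\[
a\mapsto\{\phi(b_1,\ldots,b_n)\mid b_1\in h_1(a),\ldots,b_n\in h_n(a)\}.
\]

\section{Singleton Arc Consistency}

The SAC algorithm starts with $s(a)=B$ for all $a\in A$. A \emph{witness}
for a value $b\in s(a)$ is an arc consistent system $h_{a,b}\subseteq s$
with $h_{a,b}(a)=\{b\}$. One run of arc consistency, with $a$ set to $b$,
decides whether a witness exists. The algorithm deletes values without a
witness for as long as there are any, and it \emph{rejects} if some $s(a)$
becomes empty.

\begin{definition}
A set system $s$ is an \emph{SAC system} if, for all $a\in A$, every
$b\in s(a)$ has a witness $h_{a,b}\subseteq s$. Singleton arc consistency
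\emph{solves} $\csp(\relb)$ if every instance $(\rela,\relb)$ that it does
not reject has a solution.
\end{definition}

If the algorithm does not reject, its final sets form an SAC system. This
system contains every other SAC system, since the witnesses of the latter
protect its values from deletion. (In particular, no value used by a
solution is deleted.) Note also that an SAC system $s$ is arc consistent:
each $b\in s(a_i)$ is the $i$th entry of a tuple in
$c[h_{a_i,b}]\subseteq c[s]$.

\begin{lemma}\label{le:closure}
Let $\phi$ be an $n$-ary polymorphism of $\relb$.
\begin{enumerate}
\item If $h_1,\ldots,h_n$ are arc consistent, then so is
$h=\phi(h_1,\ldots,h_n)$.
\item If the algorithm ends with $s$ without rejecting, then each $s(a)$
is closed under $\phi$.
\end{enumerate}
\end{lemma}

\begin{pf}
(1) Fix $c$ and $i$, and let $b=\phi(b_1,\ldots,b_n)$ with
$b_l\in h_l(a_i)$. Choose $t^l\in c[h_l]$ with $i$th entry $b_l$. Then
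$\phi(t^1,\ldots,t^n)$ lies in $c[h]$ and has $i$th entry $b$.

(2) By (1), $\phi(s,\ldots,s)$ is an SAC system, with witnesses
$\phi(h_{a,b_1},\ldots,h_{a,b_n})$. It is therefore contained in $s$.
\end{pf}

\section{Tractability via singleton arc consistency}

\subsection{Majority operations}\label{ss:majority}

A ternary operation is a \emph{majority} operation if it returns $x$
whenever at least two of its arguments equal $x$.

\begin{theorem}\label{th:majority}
Singleton arc consistency solves $\csp(\relb)$ for every finite structure
$\relb$ with a majority polymorphism. Moreover, if on an instance
$(\rela,\relb)$ it ends with $s$ without rejecting, then for all $a\in A$
and $b\in s(a)$ there is a solution $f$ with $f(a)=b$.
\end{theorem}

Let $X$ be a set with a majority operation $m$. A subset $I\subseteq X$ is
\emph{absorbing} if $m(x,y,z)\in I$ whenever $x,y,z\in X$ and at least two
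of these three arguments lie in $I$. Every singleton is absorbing.

\begin{lemma}[Helly property]\label{le:helly}
If $I_1,\ldots,I_n$ are absorbing subsets of $X$, where $n\geq1$, and
$I_i\cap I_j\neq\emptyset$ for all $i,j$, then
$I_1\cap\cdots\cap I_n\neq\emptyset$.
\end{lemma}

\begin{pf}
For $n\leq2$ this is the hypothesis. For $n\geq3$, induction gives
elements $x_1,x_2,x_3$ such that $x_i\in I_j$ for all $j\neq i$. Each
$I_j$ contains at least two of them, and so contains $m(x_1,x_2,x_3)$.
\end{pf}

Fix an SAC system $s$. A \emph{step} is a triple $(c,i,j)$ consisting of
a constraint and two of its coordinates, possibly equal. It goes from the
variable $a_i$ to the variable $a_j$, and it \emph{relates} $t_i$ to $t_j$
for each $t\in c[s]$. A \emph{pattern} from $a$ to $a'$ is a finite
sequence of consecutive steps leading from $a$ to $a'$; it may be empty if
$a=a'$. For such a pattern $p$ and for $b\in s(a)$, let
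$b+p\subseteq s(a')$ be the set of values that can be reached from $b$ by
moving to a related value at each step. We write $pq$ for concatenation,
and $p^{-1}$ for $p$ read backwards with each $(c,i,j)$ replaced by
$(c,j,i)$. Thus
\begin{equation}\label{eq:reverse}
b'\in b+p\quad\Longleftrightarrow\quad b\in b'+p^{-1}.
\end{equation}

\begin{lemma}\label{le:cycle}
If $p$ is a pattern from $a$ to $a$ and $b\in s(a)$, then $b\in b+p$.
\end{lemma}

\begin{pf}
Let $h=h_{a,b}$. As $h\subseteq s$ is arc consistent, a step $(c,i,j)$
relates each value in $h(a_i)$ to some value in $h(a_j)$. Hence $b+p$
meets $h(a)=\{b\}$.
\end{pf}

In Section~\ref{ss:twosem} the majority operation will depend on the
variable. So let us call $s$ \emph{majority-closed} if each $s(a)$ carries
a majority operation $m_a$ such that every $c[s]$ is closed under the
operation acting as $m_{a_i}$ in coordinate $i$. The latter is then a
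majority operation on $c[s]$.

\begin{lemma}\label{le:propagate}
If $s$ is majority-closed, $p$ is a pattern from $a$ to $a'$, and
$b\in s(a)$, then $b+p$ is an absorbing subset of $s(a')$.
\end{lemma}

\begin{pf}
Since $\{b\}$ is absorbing, it is enough to show that a step $(c,i,j)$
takes an absorbing set $I\subseteq s(a_i)$ to an absorbing set
$J=\{t_j\mid t\in c[s],\ t_i\in I\}$. Take three values in $s(a_j)$, two
of them in $J$. By arc consistency they are the $j$th entries of three
tuples in $c[s]$, and two of these tuples can be chosen with $i$th entry
in $I$. The majority of the three tuples lies in $c[s]$ and has $i$th
entry in $I$. So its $j$th entry, the majority of the three values, is in
$J$.
\end{pf}

\begin{prop}\label{pr:greedy}
Let $s$ be a majority-closed SAC system, let $a_0\in A$, and let
$b_0\in s(a_0)$. Then there is a solution $f$ with $f(a_0)=b_0$.
\end{prop}

\begin{pf}
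Call a partial map $f$, with $f(a)\in s(a)$ wherever it is defined,
\emph{coherent} if
\[
f(a')\in f(a)+p\qquad
\text{for all $a,a'\in\dom(f)$ and all patterns $p$ from $a$ to $a'$.}
\]
The map $a_0\mapsto b_0$ is coherent by Lemma~\ref{le:cycle}.

We claim that a coherent map $f$ extends coherently to any further
variable $z$. Consider the sets $f(a)+p$, where $a\in\dom(f)$ and $p$ is a
pattern from $a$ to $z$. They are absorbing subsets of the finite set
$s(z)$, by Lemma~\ref{le:propagate}. Any two of them, say $f(a)+p$ and
$f(a')+q$, meet: coherence gives $f(a')\in f(a)+pq^{-1}$, and the value
visited between $p$ and $q^{-1}$ lies in both sets. By
Lemma~\ref{le:helly} we can choose $f(z)$ in all of them. (If there are no
such sets, choose any value in $s(z)$.) The coherence condition holds for
patterns from an old variable to $z$ by this choice, for patterns from $z$
to an old variable by~\eqref{eq:reverse}, and for patterns from $z$ to $z$
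by Lemma~\ref{le:cycle}. This proves the claim.

We thus obtain a coherent map $f$ on all of $A$. Given a constraint $c$,
the sets $T_i=\{t\in c[s]\mid t_i=f(a_i)\}$ are absorbing in $c[s]$, and
coherence for the single step $(c,i,j)$ says that $T_i$ meets $T_j$. By
Lemma~\ref{le:helly}, some tuple lies in every $T_i$. That tuple is
$(f(a_1),\ldots,f(a_k))$, so $f$ is a solution.
\end{pf}

\begin{pf}[ (Theorem~\ref{th:majority})]
Suppose that the algorithm ends with $s$ without rejecting. By
Lemma~\ref{le:closure}, the majority polymorphism preserves each $s(a)$,
and hence each $c[s]$. Apply Proposition~\ref{pr:greedy}.
\end{pf}

\subsection{2-semilattice operations}\label{ss:twosem}

A \emph{2-semilattice} $(B,\star)$ is a set with an idempotent,
commutative binary operation satisfying $x\star(x\star y)=x\star y$. It is
\emph{conservative} if always $x\star y\in\{x,y\}$, so that every subset
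is a subalgebra. In that case, writing $x\to y$ when $x\neq y$ and
$x\star y=y$ makes $B$ a tournament. A nonempty subset $S$ is
\emph{strongly connected} if the tournament on $S$ is, and \emph{simple}
if no equivalence relation on $S$ other than equality and $S\times S$ is
preserved by $\star$.

\begin{theorem}\label{th:twosem}
Suppose that a finite structure $\relb$ has a polymorphism $\star$ such
that $(B,\star)$ is a conservative 2-semilattice whose strongly connected
subalgebras are all simple. Then singleton arc consistency solves
$\csp(\relb)$.
\end{theorem}

We assume these hypotheses for the rest of the section. The strongly
connected components of a tournament are linearly ordered by its edges.
For nonempty $S\subseteq B$, let $\ov{S}$ be the last component of $S$,
from which no edge leads to the rest of $S$. Then
\begin{equation}\label{eq:top}
x\in\ov{S},\ y\in S\quad\Longrightarrow\quad x\star y\in\ov{S}.
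\end{equation}

\begin{lemma}\label{le:top}
If $s$ is an SAC system, then so is $\ov{s}\colon a\mapsto\ov{s(a)}$.
\end{lemma}

\begin{pf}
Fix witnesses $h_{a,b}$ for $s$, and let $G$ be the set of arc consistent
systems contained in $\ov{s}$. The $\star$-product of all the witnesses,
in any order, belongs to $G$. Indeed, it is arc consistent by
Lemma~\ref{le:closure}, and at each variable $a$ one of its factors is a
singleton inside $\ov{s}(a)$, so~\eqref{eq:top} applies. Likewise, $g\in G$
implies $g\star h_{a,b}\in G$.

Fix $a$, and choose $g\in G$ with $|g(a)|$ as small as possible. If $g(a)$
contained an edge $x\to y$, then $(g\star h_{a,y})(a)$ would be smaller,
because $x\star y=y\star y$. So $g(a)$ is a singleton, and some value in
$\ov{s}(a)$ has a witness in $G$. Finally, if $g'\in G$ is a witness for
$x$ and $x\to y$ in $\ov{s}(a)$, then $g'\star h_{a,y}\in G$ is a witness
for $y$. By strong connectivity, every value in $\ov{s}(a)$ has a witness
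in $G$.
\end{pf}

\begin{lemma}\label{le:triangle}
Every strongly connected $S\subseteq B$ is a single point or a directed
triangle.
\end{lemma}

\begin{pf}
A \emph{module} of a tournament $T\subseteq B$ is a set $M\subseteq T$
such that, for each $v\in T\setminus M$, all edges between $v$ and $M$
have the same direction. The equivalence relation on $T$ that collapses
just $M$ is preserved by $\star$. So a strongly connected $T$ has no
module with $1<|M|<|T|$.

Let $|S|>1$. A shortest directed cycle in $S$ has no chord, so it is a
triangle $C=\{0,1,2\}$, with $j\to j+1$ modulo $3$. Suppose that some
$v\in S\setminus C$ has edges both from and to $C$. Going around $C$ in
steps of two, we find $j$ with $j\to v\to j+2$. Then $\{v,j+1\}$ is a
module of the strongly connected set $C\cup\{v\}$, which is impossible.

Hence $S\setminus C=U\cup L$, where all edges between $C$ and $U$ point
to $U$, and all edges between $L$ and $C$ point to $C$. An edge $u\to l$
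with $u\in U$ and $l\in L$ would make $C$ a module of the strongly
connected set $C\cup\{u,l\}$. So no edge of $S$ leaves $U$, which forces
$U=\emptyset$. Then no edge of $S$ leaves $C$, which forces $S=C$.
\end{pf}

\begin{lemma}\label{le:formula}
An SAC system $s$ in which each $s(a)$ is a single point or a directed
triangle is majority-closed.
\end{lemma}

\begin{pf}
On a triangle, let $x^+$ be the successor of $x$; on a point, let
$x^+=x$. Put $x^-=x^{++}$. Each $c[s]$ is closed under $\star$. It is also
closed under coordinatewise application of $^+$, because for $t\in c[s]$
we have
\[
t^+=\prod_{u\in c[s]}(t\star u),
\]
the $\star$-product being taken in any order. Indeed, in coordinate $i$
every factor is $t_i$ or $t_i^+$, and $t_i^+$ occurs since
$\pi_i\,c[s]=s(a_i)$. It follows that $c[s]$ is closed under the
operations defined on each $s(a)$ by
\[
x\circ y=\big((x\star y)\star(x\star y^+)\big)^-,
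\qquad
m_a(x,y,z)=\big((x\circ y)\star(y\circ z)\big)\star(z\circ x).
\]
Substituting $y=x,\ x^+,\ x^-$ gives $x\circ y=x,\ x,\ x^-$,
respectively. So $\circ$ is idempotent and selects the tail of each edge,
whereas $\star$ selects the head. In particular, $\circ$ is commutative
and $x\star(x\circ y)=x$. If two arguments of $m_a$ equal $x$ and the
other is $y$, its three factors are $x$, $x\circ y$, $x\circ y$ in some
order, and their product is $x$. Thus $m_a$ is a majority operation.
\end{pf}

\begin{pf}[ (Theorem~\ref{th:twosem})]
An instance that is not rejected has an SAC system $s$. By
Lemma~\ref{le:top}, $\ov{s}$ is an SAC system, and by
Lemmas~\ref{le:triangle} and~\ref{le:formula} it is majority-closed.
Proposition~\ref{pr:greedy} gives a solution.
\end{pf}

\section{Discussion}

Both tractability theorems of~\cite{CDG} come down to the greedy
construction of Proposition~\ref{pr:greedy}. That proposition uses the
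witnesses only to know that $s$ is arc consistent and satisfies
Lemma~\ref{le:cycle}. These two properties make up cycle consistency, so
the proposition holds, with the same proof, for majority-closed systems
that are merely cycle consistent.

We have not given a new proof of Kozik's more general theorem on bounded
width~\cite{Kozik}. Already for near-unanimity operations of arity four,
absorbing sets that meet pairwise need not have a common element. Is there
an equally short greedy proof that singleton arc consistency solves
languages with a near-unanimity polymorphism of arbitrary arity?

\end{document}
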